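\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}

\title{A Note on Delaunay Selection in\\ Zeroth-Order Optimization on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask which minimizer is found by projected gradient descent and exponential weights when they use the Dirichlet gradient estimator of Zrnic and Mazumdar. For a strongly convex loss of a mixture $\sum_i x_ia_i$, we prove that both converge, under suitable schedules, to the barycentric coordinates of the optimal mixture in a Delaunay triangulation of the points $a_i$. The original tuning is exactly critical for this effect, and we identify its limit. For general smooth convex objectives, the iterates can follow the dynamics of an arbitrary population game along the set of minimizers, and they need not converge.
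\end{abstract}

\section{Introduction}

Many objectives on the probability simplex $\Delta_d$ depend on the weights $x$ only through a mixture $Ax=\sum_i x_ia_i$ of points $a_1,\dots,a_d\in\R^m$. The points can be the compositions of ingredients to be blended, the links used by different routes, or the covariates of units forming a synthetic control~\cite{abadie}. When $d>m+1$, such an objective often has a whole polytope of minimizers. A bound on the suboptimality gap then says little about the weights an algorithm returns.

Zrnic and Mazumdar~\cite{zm} showed how to minimize a smooth convex $f$ using only its values on $\Delta_d$. They query $f$ at a convex combination of the iterate and a Dirichlet vector, pass the resulting gradient estimate to projected gradient descent or exponential weights, and obtain a gap of $\cO(T^{-1/4})$. In this note we ask \emph{which} minimizer these algorithms find.

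Existing accounts of implicit bias do not answer this question. With exact gradients, mirror descent on an underdetermined linear problem selects the solution closest to its initialization in Bregman divergence~\cite{gunasekar}. Gaussian and spherical zeroth-order estimators are unbiased for the gradient of a smoothed objective (see, e.g.,~\cite{fkm}), and Zhang et al.~\cite{flat} used this to prove that they favor minimizers with small Hessian trace; see~\cite{bruno,song} for subsequent work. For a function of $Ax$, however, the smoothed objective is again a function of $Ax$, so it expresses no preference among the minimizers. The Dirichlet estimator differs because its perturbation is skewed. Lam and Zhang~\cite{lam} observed that third moments give estimators on the simplex a first-order bias, and designed Dirichlet mixtures that cancel it. We determine where this bias leads.

In particular, in Section~\ref{sec:estimator} we show that the estimator $\tilde g$ with mixing weight $\delta$ and Dirichlet parameter $\alpha$ satisfies
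\begin{equation}
\label{eq:informal}
\E\tilde g\approx P\nabla f(x^\delta)+\frac{\delta}{\alpha d+2}P\kappa(x),\qquad \kappa_i(x)=(e_i-x)^\top\nabla^2f(x)(e_i-x).
\end{equation}
Here, $P=I-\frac1d\one\one^\top$, the $e_i$ are the vertices of $\Delta_d$, and $x^\delta$ is a point near $x$. Each vertex is therefore charged for the curvature of $f$ in its direction. In Section~\ref{sec:algos} we prove three consequences.

First, when $f(x)=\ell(Ax)$ with $\ell$ strongly convex, both algorithms converge almost surely to the barycentric coordinates of the optimal mixture in a Delaunay triangulation of the $a_i$ (Theorem~\ref{thm:delaunay}). In general position the limit has at most $m+1$ nonzero entries and does not depend on the initialization, on $\alpha$, or on the algorithm. For example, $f(x)=(\sum_i ix_i-b)^2$ with $1<b<d$ is minimized by every distribution on $\{1,\dots,d\}$ with mean $b$, and the algorithms find the one supported on $\lfloor b\rfloor$ and $\lceil b\rceil$. The variational description of Delaunay weights is due to Rajan~\cite{rajan}, and it has been used as an explicit penalty in econometrics~\cite{abadie} and sparse coding~\cite{mueller}. Here it arises with no penalty, in algorithms that never see the points $a_i$.

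Second, the tuning of~\cite{zm} lies exactly at the boundary of this regime. There the drift and the noise along the minimizers have the same order, and the output converges to an explicit functional of Brownian motion (Theorem~\ref{thm:critical}).

Third, for general convex $f$ the bias is not a regularizer at all. The iterates follow the field $-\kappa$ along the minimizers (Theorem~\ref{thm:flow}), this field can encode any smooth population game (Theorem~\ref{thm:games}), and the iterates can fail to converge (Theorem~\ref{thm:cycle}).

\section{Drift of the gradient estimator}
\label{sec:estimator}

Theorem~\ref{thm:mean} makes \eqref{eq:informal} precise, and Corollary~\ref{cor:gap} puts it in the form needed to analyze the algorithms.

We fix $\alpha>0$ and write $\bar u=\frac1d\one$, $N=d(\alpha d+1)$, and $\gamma=\frac{1}{\alpha d+2}$. The estimator of~\cite{zm} at $x\in\Delta_d$ is
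$$\tilde g=\frac N\delta f((1-\delta)x+\delta u)Pu,\qquad u\sim\mathrm{Dir}(\alpha\one),\quad\delta\in(0,1).$$
Since our results concern the Hessian, we need more regularity than~\cite{zm}. We assume that
\begin{equation}
\tag{A1}\label{eq:A1}
f\text{ is convex on }\Delta_d\text{ and }C^3\text{ on an open set containing }\Delta_d.
\end{equation}
We let $f^*$ be the minimum of $f$ on $\Delta_d$ and $M$ the set of minimizers. Norms and distances are Euclidean. The positive constants $c,C$ may change from line to line. They may depend on $f$, $d$, $\alpha$, and the initial point, but not on the step size, $\delta$, or time. Note that $\|\tilde g\|\le C/\delta$ and that $\kappa$ is Lipschitz.

\begin{theorem}[Mean of gradient estimator]
\label{thm:mean}
Suppose that $f$ satisfies \eqref{eq:A1}, and let $x^\delta=x+(1-2\gamma)\delta(\bar u-x)\in\Delta_d$. Then
$$\left\|\E\tilde g-P\nabla f(x^\delta)-\gamma\delta P\kappa(x)\right\|\le C\delta^2 .$$
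If $f$ is quadratic, the left-hand side is zero.
\end{theorem}

\begin{proof}
Let $v=Pu=u-\bar u$, $w=\bar u-x$, and $B=\nabla^2f(x)$. The query point is $x+\delta(v+w)$, and
$$f(x+\delta(v+w))=f(x)+\delta\nabla f(x)^\top(v+w)+\frac{\delta^2}{2}(v+w)^\top B(v+w)+\cO(\delta^3).$$
We multiply by $\frac N\delta v$ and take expectations. By Lemma~\ref{lem:moments},
$$\E\tilde g=P\nabla f(x)+\delta PBw+\gamma\delta\sum_{i=1}^d\left[(e_i-\bar u)^\top B(e_i-\bar u)\right]Pe_i+\cO(\delta^2).$$
Since $e_i-\bar u=(e_i-x)-w$, the bracket equals $\kappa_i(x)-2(Bw)_i$ plus a term that does not depend on $i$. That term drops out because $P\one=0$. Therefore
$$\E\tilde g=P\left(\nabla f(x)+(1-2\gamma)\delta Bw\right)+\gamma\delta P\kappa(x)+\cO(\delta^2),$$
and the vector in parentheses is $\nabla f(x^\delta)+\cO(\delta^2)$. Both Taylor remainders vanish when $f$ is quadratic.
\end{proof}

By convexity, moving the gradient from $x$ to $x^\delta$ costs only $\cO(\delta^2)$. This leaves $\kappa$ as the only term of order $\delta$.

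\begin{corollary}[First-order inequality with drift]
\label{cor:gap}
Suppose that $f$ satisfies \eqref{eq:A1}. Then, for all $x,z\in\Delta_d$,
$$\E\tilde g^\top(x-z)\ge f(x)-f(z)+\gamma\delta\,\kappa(x)^\top(x-z)-C\delta^2 .$$
\end{corollary}

\begin{proof}
Convexity gives $\nabla f(x^\delta)^\top(x^\delta-z)\ge f(x^\delta)-f(z)$, and Taylor's theorem gives $\nabla f(x^\delta)^\top(x-x^\delta)\ge f(x)-f(x^\delta)-C\delta^2$. We add the two inequalities and apply Theorem~\ref{thm:mean}, using $P(x-z)=x-z$.
\end{proof}

\section{Limits of zeroth-order algorithms}
\label{sec:algos}

We study the two algorithms of~\cite{zm}, allowing their parameters to vary with time:
\begin{align}
x_{t+1}&=\Pi_{\Delta_d}(x_t-\eta_t\tilde g_t),\tag{PGD}\label{eq:PGD}\\
x_{t+1,i}&=x_{t,i}\exp(-\eta_t\tilde g_{t,i})/Z_t.\tag{EW}\label{eq:EW}
\end{align}
Here, $\tilde g_t$ is the estimator at $x_t$ with parameter $\delta_t$ and a fresh Dirichlet vector, $\Pi_{\Delta_d}$ is the Euclidean projection, and $Z_t$ is the normalizing constant. For \eqref{eq:EW}, $x_1$ has positive entries. We write $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, and $\E_t$ for expectation given the first $t-1$ Dirichlet vectors.

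To treat both algorithms at once, let $\psi(x)=\frac12\|x\|^2$ for \eqref{eq:PGD} and $\psi(x)=\sum_ix_i\log x_i$ for \eqref{eq:EW}. The Bregman divergence $D(z,x)$ of $\psi$ is $\frac12\|z-x\|^2$ or $\KL(z\|x)$, respectively. In both cases $D(z,x)\ge\frac12\|z-x\|^2$, the second by Pinsker's inequality. Set $\epsilon_t=\eta_t\delta_t^2+\eta_t^2/\delta_t^2$. Lemma~\ref{lem:step} and Corollary~\ref{cor:gap} give, for every $z\in M$,
\begin{equation}
\label{eq:basic}
\E_tD(z,x_{t+1})\le D(z,x_t)-\eta_t(f(x_t)-f^*)-\gamma\eta_t\delta_t\,\kappa(x_t)^\top(x_t-z)+C\epsilon_t .
\end{equation}
For infinite horizons we use deterministic schedules such that
\begin{equation}
\tag{S}\label{eq:S}
\delta_t\to0,\qquad\sum_t\eta_t\delta_t=\infty,\qquad\sum_t\epsilon_t<\infty .
\end{equation}
An example is $\eta_t=(t+t_0)^{-3/4}$ and $\delta_t=(t+t_0)^{-\nu}$, with $t_0\ge1$ and $\frac18<\nu<\frac14$.

\subsection{Convergence to Delaunay weights}

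Let $A\in\R^{m\times d}$ have columns $a_1,\dots,a_d$, with convex hull $K$. In this subsection and the next, we assume that
\begin{equation}
\tag{A2}\label{eq:A2}
f(x)=\ell(Ax),\text{ where $\ell$ is $C^3$ near $K$ and $\nabla^2\ell\succ0$ on $K$.}
\end{equation}
This implies \eqref{eq:A1}. Let $b$ be the minimizer of $\ell$ on $K$, so that $M=\{x\in\Delta_d:Ax=b\}$. Let $H=\nabla^2\ell(b)$ and $\|y\|_H^2=y^\top Hy$. We define the \emph{Delaunay weights of $b$ in the norm $\|\cdot\|_H$} to be the elements of
$$M^\circ=\argmin_{x\in M}h^\top x,\qquad\text{where }h_i=\|a_i-b\|_H^2 .$$
By Lemma~\ref{lem:delaunay} (a), these are the representations of $b$ by the points on a sphere that has no $a_i$ inside it, that is, by the vertices of a Delaunay cell. We say that the $a_i$ are in general position if any of them that share a sphere are affinely independent. In that case $M^\circ$ is a single vector with at most $m+1$ nonzero entries.

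\begin{theorem}[Delaunay selection]
\label{thm:delaunay}
Suppose that $f$ satisfies \eqref{eq:A2}. Then the following hold for both \eqref{eq:PGD} and \eqref{eq:EW}.
\begin{itemize}
\item[(a)] Under \eqref{eq:S}, $x_t$ converges almost surely to a point of $M^\circ$.
\item[(b)] With constant $\eta$ and $\delta$,
$$\E f(\bar x_T)-f^*+\delta\,\E\dist(\bar x_T,M^\circ)\le C\left(\frac1{\eta T}+\frac\eta{\delta^2}+\delta^2\right).$$
In particular, $\eta\propto T^{-2/3}$ and $\delta\propto T^{-1/6}$ give $\E\dist(\bar x_T,M^\circ)=\cO(T^{-1/6})$ together with $\E f(\bar x_T)-f^*=\cO(T^{-1/3})$.
\end{itemize}
\end{theorem}

\begin{proof}
We show that $\delta\kappa$ acts like a vanishing penalty $\delta h^\top x$; selection by an explicit vanishing penalty is a classical device (e.g.~\cite{solodov}). Let $\rho(x)=\|Ax-b\|$. Strong convexity of $\ell$ on $K$ and the formula $\kappa_i(x)=(a_i-Ax)^\top\nabla^2\ell(Ax)(a_i-Ax)$ give
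\begin{equation}
\label{eq:growth}
f(x)-f^*\ge c\rho(x)^2,\qquad\|\kappa(x)-h\|\le C\rho(x).
\end{equation}
For $z\in M^\circ$, the second bound and Lemma~\ref{lem:delaunay} (c) imply
$$\kappa(x)^\top(x-z)\ge c\dist(x,M^\circ)-C\rho(x).$$
By the first bound and Young's inequality, $\gamma\delta C\rho(x)\le\frac12(f(x)-f^*)+C'\delta^2$. Substituting into Eq.~\eqref{eq:basic}, we get, for all $z\in M^\circ$,
\begin{equation}
\label{eq:descent}
\E_tD(z,x_{t+1})\le D(z,x_t)-\frac{\eta_t}2(f(x_t)-f^*)-c\eta_t\delta_t\dist(x_t,M^\circ)+C\epsilon_t .
\end{equation}
Part (a) now follows from Lemma~\ref{lem:fejer}. For part (b), we take expectations, sum over $t\le T$, divide by $\eta T$, and apply Jensen's inequality to the convex functions $f$ and $\dist(\cdot,M^\circ)$.
\end{proof}

The constant in (b) depends on the configuration of the $a_i$, so these rates are not uniform over smooth objectives. For least squares, we can also identify the limit without sending $\delta$ to zero. The algorithms then solve exactly the penalized problem of~\cite{abadie,mueller}, with a shifted target.

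\begin{theorem}[Least squares with fixed $\delta$]
\label{thm:ls}
Suppose that $f(x)=\frac12\|Ax-b_0\|^2$ for some $b_0\in\R^m$. Fix any $\delta\in(0,1)$, and let $\delta'=(1-2\gamma)\delta$ and $b_\delta=(b_0-\delta'A\bar u)/(1-\delta')$. If $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$, then both algorithms converge almost surely to a minimizer over $\Delta_d$ of
$$F(x)=\frac{1-\delta}2\|Ax-b_\delta\|^2+\gamma\delta\sum_{i=1}^dx_i\|a_i-b_\delta\|^2 .$$
Every such minimizer $x$ is a vector of Euclidean Delaunay weights of $Ax$.
\end{theorem}

\begin{proof}
Since $\delta'+2\gamma\delta=\delta$, the $i$-th entries of $\nabla f(x^\delta)+\gamma\delta\kappa(x)$ and of $\nabla F(x)$ both equal
$$a_i^\top\left((1-\delta)Ax+\delta'A\bar u-b_0\right)+\gamma\delta\|a_i\|^2,$$
up to terms that do not depend on $i$. By Theorem~\ref{thm:mean}, $\E\tilde g=P\nabla F(x)$. As $F$ is convex, Lemma~\ref{lem:step} gives $\E_tD(z,x_{t+1})\le D(z,x_t)-\eta_t(F(x_t)-F(z))+C\eta_t^2/\delta^2$, and Lemma~\ref{lem:fejer} yields convergence. Finally, on the set $\{z\in\Delta_d:Az=Ax\}$, the function $F(z)$ equals $\gamma\delta\sum_iz_i\|a_i-Ax\|^2$ plus a constant, which proves the last claim.
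\end{proof}

\subsection{The critical tuning}

With $\eta\propto T^{-3/4}$ and $\delta\propto T^{-\nu}$, Theorem~\ref{thm:delaunay} (b) gives Delaunay selection for every $0<\nu<\frac14$. The tuning of~\cite{zm} is the endpoint $\nu=\frac14$, and we now show that the behavior changes there. Diffusions along a set of minimizers also describe stochastic gradient descent~\cite{li}; in our case the drift comes from the skewness of the queries.

Let $Q$ be the orthogonal projection onto $V=\{v\in\R^d:Av=0,\ \one^\top v=0\}$. For \eqref{eq:PGD} we use the following result of Tanaka~\cite[Section 2]{tanaka}. Suppose that $x_1\in M$ has positive entries, so that the compact convex set $M$ has nonempty interior in $x_1+V$. For each continuous $G:[0,1]\to V$ with $G(0)=0$, there is a unique continuous $L:[0,1]\to V$ of bounded variation, with $L(0)=0$, such that $Y=x_1-G-L$ stays in $M$ and $dL(s)$ points along an outward normal of $M$ at $Y(s)$. The path $Y$ is the \emph{reflection} of $x_1-G$. The map $G\mapsto Y$ is continuous in the uniform norm, and the total variation $|L|$ is bounded when $G$ ranges over a compact set.

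\begin{theorem}[Critical limit]
\label{thm:critical}
Suppose that $f$ satisfies \eqref{eq:A2}, and let $\eta=\eta_0T^{-3/4}$ and $\delta=\delta_0T^{-1/4}$. Let $B_s$ be a standard Brownian motion in $\R^d$, and define
$$\Gamma(s)=Q(\lambda sh+\sigma B_s),\qquad\lambda=\gamma\eta_0\delta_0,\qquad\sigma=\sqrt N\,|f^*|\,\eta_0/\delta_0 .$$
Then $\bar x_T$ converges in distribution to $\int_0^1X(s)\,ds$ as $T\to\infty$, where
\begin{itemize}
\item[(a)] for \eqref{eq:EW}, $X(s)=\argmin_{x\in M}\left\{\KL(x\|x_1)+\Gamma(s)^\top x\right\}$;
\item[(b)] for \eqref{eq:PGD} started at a point $x_1\in M$ with positive entries, $X$ is the reflection of $x_1-\Gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
In this proof constants may depend on $\eta_0$ and $\delta_0$. Both $\eta\delta$ and $\eta^2/\delta^2$ are of order $1/T$. Let $G_t=\eta\sum_{j<t}Q\tilde g_j$, and let $G$ be the piecewise linear path with $G(\frac{t-1}T)=G_t$. We first show that $G$ converges in distribution to $\Gamma$.

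Let $\rho_t=\|Ax_t-b\|$. Summing Eq.~\eqref{eq:descent} and using Eq.~\eqref{eq:growth} gives $\frac1T\sum_{t\le T}\E\rho_t^2=\cO(T^{-1/4})$, so $\frac1T\sum_{t\le T}\rho_t\to0$ in probability. We have $QP=Q$ and $Q\nabla f=0$, and the value queried at time $t$ is $f^*+\cO(\rho_t+\delta)$. Hence Theorem~\ref{thm:mean}, Eq.~\eqref{eq:growth}, and Lemma~\ref{lem:moments} give
$$T\,\E_t[\eta Q\tilde g_t]=\lambda Qh+\cO(\rho_t+\delta),\qquad T\,\mathrm{Cov}_t(\eta Q\tilde g_t)=\sigma^2Q+\cO(\rho_t+\delta).$$
The conditional means and covariances, summed up to time $sT$, thus converge uniformly in probability to $\lambda sQh$ and $\sigma^2sQ$. The increments are uniformly $\cO(T^{-1/2})$. The martingale functional central limit theorem~\cite[Theorem 7.1.4]{ek} now gives $G\Rightarrow\Gamma$ in the uniform norm.

\textit{(a)} We adapt the optimality argument of~\cite{gunasekar}. For $g\in\R^d$ and $y\in K$, define
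$$\Phi(g,y)=\argmin\left\{\KL(x\|x_1)+g^\top x:\ x\in\Delta_d,\ Ax=y\right\}.$$
The objective is continuous and strictly convex, and the feasible set is continuous in $y$ by Lemma~\ref{lem:delaunay} (b). By Berge's maximum theorem, $\Phi$ is continuous.

The update \eqref{eq:EW} implies that $\KL(x\|x_t)-\KL(x\|x_1)-\eta\sum_{j<t}\tilde g_j^\top x$ is constant in $x\in\Delta_d$. Two points of $\Delta_d$ with the same image under $A$ differ by an element of $V$. Hence, on $\{x\in\Delta_d:Ax=Ax_t\}$, the function $\KL(x\|x_1)+G_t^\top x$ equals $\KL(x\|x_t)$ plus a constant. This shows that $x_t=\Phi(G_t,Ax_t)$. Since $G$ is tight, $\Phi$ is uniformly continuous on bounded sets, and $\frac1T\sum_t\rho_t\to0$, we get
$$\bar x_T-\int_0^1\Phi(G(s),b)\,ds\to0$$
in probability. The continuous mapping theorem completes the proof of (a).

\textit{(b)} Let $Y=x_1-G-L$ be the reflection of $x_1-G$, and let $Y_t,L_t$ be the values at $\frac{t-1}T$. Then $Y\Rightarrow X$ and $|L|$ is tight. It suffices to prove that $\max_{t\le T+1}\|x_t-Y_t\|\to0$ in probability.

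First we show that the iterates stay near $M$. Let $z_t$ be the point of $M$ closest to $x_t$, and let $r_t=\|x_t-z_t\|$. We have $r_{t+1}^2\le r_t^2+\zeta_t$, where $\zeta_t=-2\eta\tilde g_t^\top(x_t-z_t)+\eta^2\|\tilde g_t\|^2$. Corollary~\ref{cor:gap}, Eq.~\eqref{eq:growth}, and Lemma~\ref{lem:delaunay} (b) give $\E_t\zeta_t\le-c\eta r_t^2+C/T$. Also $\zeta_t^2\le C(r_t^2/T+1/T^2)$. Therefore
$$\E_tr_{t+1}^4\le r_t^4-c\eta r_t^4+\frac{Cr_t^2}T+\frac C{T^2}\le r_t^4+\frac{C'}{\eta T^2}.$$
Thus $r_t^4+C'(T+1-t)/(\eta T^2)$ is a nonnegative supermartingale starting at $C'/(\eta T)\to0$. By the maximal inequality, $r:=\max_{t\le T+1}r_t\to0$ in probability.

Next we bound the projection terms $n_t=x_t-\eta\tilde g_t-x_{t+1}$. They satisfy $\one^\top n_t=0$ and $n_t^\top(x_{t+1}-z)\ge0$ for all $z\in\Delta_d$. When $n_t\neq0$ we may take $z=x_1+cn_t/\|n_t\|$ with $c=\min_ix_{1,i}$. Hence
$$\|x_{t+1}-x_1\|^2+2c\|n_t\|\le\|x_t-\eta\tilde g_t-x_1\|^2 .$$
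By Corollary~\ref{cor:gap}, the right-hand side has conditional mean at most $\|x_t-x_1\|^2+C/T$. Summing gives $\E\sum_{t\le T}\|n_t\|\le C$.

Finally, let $w_t=Q(x_t-Y_t)$. Then $w_1=0$, $w_{t+1}-w_t=L_{t+1}-L_t-Qn_t$, and
$$\|x_t-Y_t-w_t\|=\|(I-Q)(x_t-z_t)\|\le r.$$
Since $n_t^\top(x_{t+1}-Y_{t+1})\ge0$, we have $-w_{t+1}^\top Qn_t\le r\|n_t\|$. Let $\omega$ be the largest oscillation of $Y$ on an interval of length $1/T$; it tends to zero in probability by tightness. For $s\in[\frac{t-1}T,\frac tT]$, the vector $w_{t+1}$ is within $r+\omega$ of $z_{t+1}-Y(s)$, and $(z_{t+1}-Y(s))^\top dL(s)\le0$. Summing the inequality $\|w_{t+1}\|^2-\|w_t\|^2\le2w_{t+1}^\top(w_{t+1}-w_t)$, we obtain
$$\max_{t\le T+1}\|w_t\|^2\le2(r+\omega)|L|+2r\sum_{t\le T}\|n_t\|,$$
which tends to zero in probability.
\end{proof}

Suppose that $M$ contains a vector with positive entries and $M^\circ\ne M$. Then the limit in (a) has positive entries, so by Lemma~\ref{lem:delaunay} (a) it lies outside $M^\circ$. The threshold $\nu=\frac14$ is therefore sharp. When $f^*=0$ and $x_1=\bar u$, the path in (a) is deterministic. It consists of the local maximum-entropy weights of Arroyo and Ortiz~\cite{arroyo}, with locality parameter $\lambda s$.

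\subsection{General convex objectives}

Without \eqref{eq:A2}, the field $\kappa$ can vary along $M$. We call a Lipschitz path $X:[0,S]\to M$ a \emph{curvature flow} if, for almost every $s$,
\begin{equation}
\label{eq:flow}
\left(\nabla^2\psi(X(s))\dot X(s)+\kappa(X(s))\right)^\top(z-X(s))\ge0\quad\text{for all }z\in M .
\end{equation}
For \eqref{eq:EW} we also require $X$ to have positive entries. In words, $X$ follows $-\kappa$ in the metric $\nabla^2\psi$, constrained to $M$.

\begin{theorem}[Motion along the minimizers]
\label{thm:flow}
Suppose that $f$ satisfies \eqref{eq:A1}. Then the following hold for both algorithms.
\begin{itemize}
\item[(a)] Under \eqref{eq:S}, almost surely on the event that $x_t$ converges, its limit $x^*$ lies in $M$ and satisfies $\kappa(x^*)^\top(z-x^*)\ge0$ for all $z\in M$.
\item[(b)] Let $X$ be a curvature flow with $X(0)=x_1$. Run the algorithm with constant $\eta$ and $\delta$, and let $\tau=\gamma\eta\delta$. If $\delta\to0$ and $\eta/\delta^3\to0$, then $\max_{0\le t\le S/\tau}\|x_{t+1}-X(t\tau)\|\to0$ in probability.
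\end{itemize}
\end{theorem}

\begin{proof}
\textit{(a)} Let $\xi_t=\tilde g_t-\E_t\tilde g_t$. The martingales $\sum_t\eta_t\xi_t$ and $\sum_t\eta_t\xi_t^\top x_t$ are bounded in $L^2$, so they converge almost surely. On this event, summing Lemma~\ref{lem:step} and applying Corollary~\ref{cor:gap} shows that, for all $z\in M$,
$$\sup_T\sum_{t\le T}\eta_t\left[f(x_t)-f^*+\gamma\delta_t\kappa(x_t)^\top(x_t-z)\right]<\infty .$$
If $x^*\notin M$, or if $\kappa(x^*)^\top(x^*-z)>0$, the bracket eventually exceeds a positive multiple of $\delta_t$. This contradicts $\sum_t\eta_t\delta_t=\infty$.

\textit{(b)} Fix $r>0$; for \eqref{eq:EW}, take $r$ below half the smallest entry of $X$ on $[0,S]$. Constants may now depend on $X$ and $r$. Let $X_t=X((t-1)\tau)$ and $D_t=D(X_t,x_t)$, and consider a time $t\le S/\tau$ with $\|x_t-X_t\|\le r$. Let $n(s)$ be the bounded vector in parentheses in Eq.~\eqref{eq:flow}. The third derivatives of $\psi$ are bounded on the segment from $x_t$ to $X(s)$, so for almost every $s\in[(t-1)\tau,t\tau]$,
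\begin{align*}
\frac{d}{ds}D(X(s),x_t)&=\left(\nabla\psi(X(s))-\nabla\psi(x_t)\right)^\top\dot X(s)\\
&\le n(s)^\top(X(s)-x_t)+\kappa(X(s))^\top(x_t-X(s))+C\|X(s)-x_t\|^2\\
&\le C\dist(x_t,M)+\kappa(x_t)^\top(x_t-X_{t+1})+CD_t+C\tau .
\end{align*}
The last line uses Eq.~\eqref{eq:flow} with $z$ the point of $M$ closest to $x_t$, and the Lipschitz continuity of $\kappa$ and $X$. We integrate over $s$ and add Eq.~\eqref{eq:basic} with $z=X_{t+1}$. The terms involving $\kappa$ cancel, leaving $\E_tD_{t+1}\le(1+C\tau)D_t+\tau\omega$, where
$$\omega=\max_{x\in\Delta_d}\left\{C\dist(x,M)-\frac{f(x)-f^*}{\gamma\delta}\right\}+C\left(\tau+\delta+\frac\eta{\delta^3}\right).$$
Since $f-f^*$ is bounded away from zero outside any neighborhood of $M$, we have $\omega\to0$. Now stop the process the first time that $\|x_t-X_t\|>r$. As $D_1=0$, the stopped value of $D_t$ after $\lfloor S/\tau\rfloor$ steps has mean at most $Se^{CS}\omega$. By Markov's inequality, the probability of stopping is at most $2Se^{CS}\omega/r^2\to0$.
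\end{proof}

One might expect convexity of $f$ to restrict the curvature flow. The next theorem shows that it can be the replicator or projection dynamics (see~\cite{sandholm}) of any smooth population game, where $J_j(y)$ is the cost of strategy $j$ in population state $y$.

\begin{theorem}[Every population game occurs]
\label{thm:games}
Let $J:\R^k\to\R^k$ be $C^3$. There is a function $f$ on $\Delta_{2k}$ satisfying \eqref{eq:A1}, with $M=\{\frac12(y,y):y\in\Delta_k\}$, such that $X=\frac12(Y,Y)$ is a curvature flow whenever $Y$ is a Lipschitz path in $\Delta_k$ satisfying, almost everywhere,
\begin{align*}
&\dot Y_j=Y_j\left(Y^\top J(Y)-J_j(Y)\right)\text{ and }Y_j(0)>0\text{ for all }j&&\text{in the case of \eqref{eq:EW}},\\
&(\dot Y+2J(Y))^\top(y-Y)\ge0\text{ for all }y\in\Delta_k&&\text{in the case of \eqref{eq:PGD}}.
\end{align*}
\end{theorem}

\begin{proof}
We use the linear coordinates $y_j=x_j+x_{k+j}$ and $p_j=x_j-x_{k+j}$. Let $q(y)=2-\|y\|^2$, which lies in $[1,2]$ on $\Delta_k$. For a large constant $\Lambda$, define
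\begin{equation}
\label{eq:example}
f(x)=\frac12\sum_{j=1}^k\phi_j(y)p_j^2,\qquad\phi_j(y)=\frac\Lambda{q(y)}+J_j(y).
\end{equation}
To check convexity, fix a direction $(y',p')$ and let $q'=-2y^\top y'$. The second derivative of $\|p\|^2/(2q)$ in this direction is
$$\frac{\theta_1}q+\frac{\theta_2}{q^2},\qquad\text{where }\theta_1=\left\|p'-\frac{q'}qp\right\|^2\text{ and }\theta_2=\|p\|^2\|y'\|^2 .$$
Since $|q'|/q\le2\|y'\|$, we have $\|p'\|^2\le2\theta_1+8\theta_2$. This second derivative is therefore at least $\frac1{36}(\|p'\|^2+\theta_2)$. The second derivative of $\frac12\sum_jJ_j(y)p_j^2$ is at most $C(\|p'\|^2+\theta_2)$ in absolute value, with $C$ depending only on $J$. For large $\Lambda$, then, $f$ is convex on $\Delta_{2k}$ and $f\ge\|p\|^2$. In particular $M=\{p=0\}$.

On $M$, the second derivative of $f$ is $\sum_j\phi_j(y)(p_j')^2$, and the directions $e_j-x$ and $e_{k+j}-x$ have $p'=\pm e_j$. Hence
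\begin{equation}
\label{eq:kappa_game}
\kappa(x)=(J(y),J(y))+\frac\Lambda{q(y)}\one\qquad\text{for }x\in M .
\end{equation}
For \eqref{eq:EW}, the equation for $Y$ makes the vector in parentheses in Eq.~\eqref{eq:flow} a multiple of $\one$. For \eqref{eq:PGD}, the left-hand side of Eq.~\eqref{eq:flow} at $z=\frac12(y,y)$ equals $\frac12(\dot Y+2J(Y))^\top(y-Y)$.
\end{proof}

With exact gradients, an algorithm started at a minimizer of \eqref{eq:example} never moves. With the Dirichlet estimator, the rock--paper--scissors game keeps it moving forever.

\begin{theorem}[Nonconvergence]
\label{thm:cycle}
There are a $C^\infty$ convex function $f$ on $\Delta_6$, a minimizer $x_1$, and a constant $C$ such that, for both algorithms and every schedule satisfying \eqref{eq:S},
$$\Pr(x_t\text{ converges})\le C\sum_t\epsilon_t .$$
For the example schedules following \eqref{eq:S}, the right-hand side tends to zero as $t_0\to\infty$.
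\end{theorem}

\begin{proof}
Take $f$ from Eq.~\eqref{eq:example} with $J(y)=(y_2-y_3,\,y_3-y_1,\,y_1-y_2)$. Note that $y^\top J(y)=\one^\top J(y)=0$. We show that $U(x)=D(\bar u,x)$ is nearly conserved for all time. We may assume that $\sum_t\epsilon_t$ is smaller than a fixed constant, since otherwise the claim holds by enlarging $C$.

Suppose that $x=x_t$ satisfies $\|x-\bar u\|\le\frac1{12}$, so that its entries are at least $\frac1{12}$. Since $\eta_t\|\tilde g_t\|\le C\sqrt{\epsilon_t}$ is small, the entries of $x_{t+1}$ are at least $\frac1{24}$, and
\begin{equation}
\label{eq:local}
x_{t+1}=x-\eta_tR\tilde g_t+\cO(\epsilon_t).
\end{equation}
Here, $R=P$ for \eqref{eq:PGD} and $R=\diag(x)-xx^\top$ for \eqref{eq:EW}. In both cases $R=PRP\succeq\frac1{12}P$ and $R\nabla U(x)=x-\bar u$.

We need two estimates. First, $\dist(x,M)\le\|p\|$, so convexity gives $\|p\|^2\le f(x)\le\|P\nabla f(x)\|\|p\|$. Together with $\E_t\tilde g_t=P\nabla f(x)+\cO(\delta_t)$ and Young's inequality, this yields
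\begin{equation}
\label{eq:est1}
\nabla f(x)^\top R\,\E_t\tilde g_t\ge c\|p\|^2-C\delta_t^2 .
\end{equation}
Second, $(x-\bar u)^\top\nabla f(x^{\delta_t})$ is the derivative of $s\mapsto f(\bar u+s(x-\bar u))$ at a point of $[0,1]$, which is $\cO(\|p\|^2)$ by Eq.~\eqref{eq:example}. The Lipschitz function $(x-\bar u)^\top\kappa(x)$ vanishes on $M$ by Eq.~\eqref{eq:kappa_game}, so it is $\cO(\|p\|)$. Theorem~\ref{thm:mean} then gives
\begin{equation}
\label{eq:est2}
\left|\nabla U(x)^\top R\,\E_t\tilde g_t\right|=\left|(x-\bar u)^\top\E_t\tilde g_t\right|\le C(\|p\|^2+\delta_t^2).
\end{equation}

Choose $x_1\in M\setminus\{\bar u\}$ such that $U_1=U(x_1)\le\frac1{432}$ for both algorithms. Let $W=(U-U_1)^2+\Lambda'f$, so that $W\ge0$ and $W(x_1)=0$. As long as $W(x_t)<U_1^2/4$, we have $U_1/2<U(x_t)<3U_1/2$, and hence $\|x_t-\bar u\|\le\frac1{12}$. At such times, for a large enough constant $\Lambda'$, Taylor's theorem and Eqs.~\eqref{eq:local}--\eqref{eq:est2} give $\E_tW(x_{t+1})\le W(x_t)+C\epsilon_t$. Thus $W(x_t)+C\sum_{j\ge t}\epsilon_j$, stopped when $W$ reaches $U_1^2/4$, is a nonnegative supermartingale. By the maximal inequality, $W$ reaches this level with probability at most $4C\sum_t\epsilon_t/U_1^2$.

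Outside this event, a limit of $x_t$ would have positive entries and differ from $\bar u$. By Theorem~\ref{thm:flow} (a) and Eq.~\eqref{eq:kappa_game}, it would almost surely be a point $\frac12(y,y)$ with $J(y)$ a multiple of $\one$. This forces $J(y)=0$, so $y$ is uniform and the limit is $\bar u$, a contradiction.
\end{proof}

\section{Auxiliary lemmas}

The facts in this section are standard, and we include proofs for completeness.

\begin{lemma}
\label{lem:moments}
Let $u\sim\mathrm{Dir}(\alpha\one)$ and $v=Pu$. Then $\E v=0$, $\E vv^\top=P/N$, and for every symmetric matrix $B$,
$$\E\left[(v^\top Bv)v\right]=\frac{2\gamma}N\sum_{i=1}^d\left[(e_i-\bar u)^\top B(e_i-\bar u)\right]Pe_i .$$
\end{lemma}

\begin{proof}
The Dirichlet moments are $\E u_i=1/d$ and
$$\E u_iu_j=\frac{\alpha^2+\alpha1_{\{i=j\}}}{\alpha d(\alpha d+1)},\qquad\E u_iu_ju_l=\frac{\alpha^3+\alpha^2(1_{\{i=j\}}+1_{\{i=l\}}+1_{\{j=l\}})+2\alpha1_{\{i=j=l\}}}{\alpha d(\alpha d+1)(\alpha d+2)}.$$
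Applying $P$ in every index removes each term that is constant in some index. What remains is $0$, $P/N$, and $\frac{2\gamma}N\sum_i(Pe_i)^{\otimes3}$, respectively. We contract the last tensor with $B$ and use $Pe_i=e_i-\bar u$.
\end{proof}

\begin{lemma}
\label{lem:step}
For both algorithms and all $z\in\Delta_d$,
$$D(z,x_{t+1})\le D(z,x_t)-\eta_t\tilde g_t^\top(x_t-z)+\frac{\eta_t^2}2\|\tilde g_t\|^2 .$$
\end{lemma}

\begin{proof}
For \eqref{eq:PGD}, we expand $\|x_{t+1}-z\|^2\le\|x_t-\eta_t\tilde g_t-z\|^2$. For \eqref{eq:EW}, we have $D(z,x_{t+1})-D(z,x_t)=\eta_t\tilde g_t^\top z+\log Z_t$, and Hoeffding's lemma gives $\log Z_t\le-\eta_t\tilde g_t^\top x_t+\frac12\eta_t^2\max_i\tilde g_{t,i}^2$.
\end{proof}

\begin{lemma}
\label{lem:fejer}
Let $\varphi:\Delta_d\to[0,\infty)$ be continuous with nonempty zero set $\mathcal Z$. Suppose that, for all $z\in\mathcal Z$ and all $t$,
$$\E_tD(z,x_{t+1})\le D(z,x_t)-w_t\varphi(x_t)+r_t,$$
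where $w_t,r_t\ge0$ are deterministic, $\sum_tw_t=\infty$, and $\sum_tr_t<\infty$. Then $x_t$ converges almost surely to a point of $\mathcal Z$.
\end{lemma}

\begin{proof}
We follow Robbins and Siegmund~\cite{rs}. For $z\in\mathcal Z$, the process $D(z,x_t)+\sum_{j<t}w_j\varphi(x_j)+\sum_{j\ge t}r_j$ is a nonnegative supermartingale. Hence, almost surely, $\sum_tw_t\varphi(x_t)<\infty$ and $D(z,x_t)$ converges. Since $D(z,x_t)-\psi(z)$ is affine in $z$, convergence at finitely many points that affinely span $\mathcal Z$ gives convergence for all $z\in\mathcal Z$ simultaneously. As $\sum_tw_t=\infty$, some subsequence of $x_t$ tends to a point $z^*\in\mathcal Z$. Then $D(z^*,x_t)\to0$ along this subsequence, and therefore along the whole sequence.
\end{proof}

\begin{lemma}
\label{lem:delaunay}
Suppose that $f$ satisfies \eqref{eq:A2}. Then,
\begin{itemize}
\item[(a)] there is a $\|\cdot\|_H$-sphere, with no $a_i$ strictly inside it, such that $x\in M$ belongs to $M^\circ$ if and only if every $a_i$ with $x_i>0$ lies on the sphere;
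\item[(b)] $\dist(x,\{z\in\Delta_d:Az=y\})\le C\|Ax-y\|$ for all $x\in\Delta_d$ and $y\in K$;
\item[(c)] $h^\top(x-z)\ge c\dist(x,M^\circ)-C\|Ax-b\|$ for all $x\in\Delta_d$ and $z\in M^\circ$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $h^\circ=\min_{x\in M}h^\top x$.

\textit{(a)} This is the characterization in~\cite{rajan}. By linear programming duality, there is $w\in\R^m$ such that $h_i\ge h^\circ+2w^\top H(a_i-b)$ for all $i$, and $x\in M$ is optimal exactly when equality holds on its support. After completing the square, the inequality reads $\|a_i-b-w\|_H^2\ge h^\circ+\|w\|_H^2$.

\textit{(b)} Hoffman's theorem~\cite{hoffman} states that the distance from $x$ to a nonempty polyhedron $\{z:Bz\le w\}$ is at most $C_B\|(Bx-w)_+\|$, where $C_B$ depends only on $B$. We apply it to the constraints $z\in\Delta_d$ and $Az=y$.

\textit{(c)} Adding the constraint $h^\top z\le h^\circ$, Hoffman's theorem gives $\dist(x,M^\circ)\le C\|Ax-b\|+C(h^\top x-h^\circ)_+$. By (b), $h^\top x-h^\circ\ge-C\|Ax-b\|$, so $(h^\top x-h^\circ)_+\le h^\top x-h^\circ+C\|Ax-b\|$. Combining the two bounds proves the claim.
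\end{proof}

\begin{thebibliography}{99}

\bibitem{abadie} A.~Abadie and J.~L'Hour. A penalized synthetic control estimator for disaggregated data. \emph{Journal of the American Statistical Association}, 116(536):1817--1834, 2021.

\bibitem{arroyo} M.~Arroyo and M.~Ortiz. Local maximum-entropy approximation schemes: a seamless bridge between finite elements and meshfree methods. \emph{International Journal for Numerical Methods in Engineering}, 65(13):2167--2202, 2006.

\bibitem{bruno} S.~Bruno and D.-Y. Lim. Zeroth-order Langevin dynamics for stochastic nonconvex optimization: curvature regularization and non-asymptotic guarantees. arXiv:2611.10461, 2026.

\bibitem{ek} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{fkm} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In \emph{SODA}, 2005.

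\bibitem{gunasekar} S.~Gunasekar, J.~Lee, D.~Soudry, and N.~Srebro. Characterizing implicit bias in terms of optimization geometry. In \emph{ICML}, 2018.

\bibitem{hoffman} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.

\bibitem{lam} H.~Lam and J.~Zhang. Distributionally constrained black-box stochastic gradient estimation and optimization. arXiv:2105.09177, 2021.

\bibitem{li} Z.~Li, T.~Wang, and S.~Arora. What happens after SGD reaches zero loss? A mathematical framework. In \emph{ICLR}, 2022.

\bibitem{mueller} M.~Mueller, J.~M. Murphy, and A.~Tasissa. Locality regularized reconstruction: structured sparsity and Delaunay triangulations. arXiv:2405.00837, 2024.

\bibitem{rajan} V.~T. Rajan. Optimality of the Delaunay triangulation in $\R^d$. \emph{Discrete \& Computational Geometry}, 12:189--202, 1994.

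\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\bibitem{sandholm} W.~H. Sandholm. \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{solodov} M.~Solodov. An explicit descent method for bilevel convex optimization. \emph{Journal of Convex Analysis}, 14(2):227--237, 2007.

\bibitem{song} M.~Song, L.~Zhang, B.~Li, N.~He, M.~Muehlebach, and S.~Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

\bibitem{tanaka} H.~Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Mathematical Journal}, 9:163--177, 1979.

\bibitem{flat} L.~Zhang, B.~Li, K.~K. Thekumparampil, S.~Oh, M.~Muehlebach, and N.~He. Zeroth-order optimization finds flat minima. arXiv:2506.05454, 2025.

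\bibitem{zm} T.~Zrnic and E.~Mazumdar. A note on zeroth-order optimization on the simplex. arXiv:2208.01185, 2022.

\end{thebibliography}

\end{document}
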